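# A SHORT PROOF OF CONSISTENCY FOR RESPONSE VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Khare and Su (2024) sort the responses of a multivariate linear regression into dynamic, ancillary, and static responses by two adaptive group lasso fits. We derive the consistency of both fits from one deterministic comparison, which replaces the contribution of the irrelevant groups by its projection onto the relevant ones. For a fixed number of responses and errors with finite fourth moments, this proves their consistency and oracle theorems under exactly their hypotheses. For a growing number of responses, it gives the full conclusion of their high-dimensional selection theorem under sub-Gaussian errors, bounded eigenvalues, and explicit conditions on sparsity, signal size, and penalties. The CONCORD estimator in the procedure is analyzed directly, without an incoherence condition. We have not verified that their high-dimensional assumptions, which are stated only in a supplement, imply ours.

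*Key words and phrases:* Adaptive group lasso, CONCORD, high-dimensional data, selection consistency.

## 1. Introduction

We observe $n$ independent observations from the regression
$$\mathbf Y=\alpha+\bar\beta\,\mathbf X+\varepsilon ,\tag{1.1}$$
with $r$ responses and $p$ predictors. The error $\varepsilon$ is independent of $\mathbf X$ and has mean zero. The covariance matrices $\Sigma_{\mathbf X}$ of $\mathbf X$ and $\Sigma$ of $\varepsilon$ are positive definite, and $\Omega=(\omega_{ij})=\Sigma^{-1}$. Khare and Su (2024), hereafter KS, propose a two-step procedure that first finds the responses depending on $\mathbf X$, and then the further responses that help to estimate their coefficients. They show that it is consistent for fixed $r$ (their Theorems 1 and 2) and for growing $r$ (their Theorem 3).

**Motivation.** Two steps in two regimes make four selection problems, and the regimes are usually treated by different methods. In fixed dimension, one proves root-$n$ consistency and then obtains a contradiction from the optimality conditions (Zou (2006); Wang and Leng (2008)). In high dimension, one solves a restricted problem and certifies its solution with a dual vector (Wainwright (2009); Nardi and Rinaldo (2008)). KS also impose incoherence and signal conditions to make their estimator of $\Omega$ consistent.

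We settle all four problems with Proposition 1. Its proof uses one orthogonal projection and the Cauchy–Schwarz inequality. It needs no preliminary rate, dual vector, or uniqueness argument. It also shows that the matrix weighting the loss need not be consistent for $\Omega$, nor recover its zeros.

Theorem 1 below contains Theorems 1 and 2 of KS at full strength. Theorem 2 has the full conclusion of their Theorem 3, under Assumptions 1–3 below. The supplement containing their proofs and their eight assumptions was not available to us. We therefore do not claim that their assumptions imply ours, and our comparison of methods rests on their main text and the literature just cited.

**Connections with existing literature.** The closest earlier result we know is the correlation condition of Tropp (2006, Lemma 6) for the lasso, which also involves regressing inactive columns on active ones. Proposition 1 is a weighted group condition of that kind, and we claim no novelty for its form. Tropp starts from the restricted minimizer and its subgradient equation, whereas we start from an arbitrary minimizer and improve it. The use of adaptive weights in place of incoherence goes back to Zou (2006) and Huang, Ma and Zhang (2008). Our error bounds are instances of the standard basic inequality (Bühlmann and van de Geer (2011)). Our reduction of CONCORD to a block-diagonal problem follows the idea used for the graphical lasso by Witten, Friedman and Simon (2011) and Mazumder and Hastie (2012).

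**Outline of the paper.** Section 2 defines the three categories. Sections 3.1–3.3 give the procedure, the deterministic result, and the theorem for fixed $r$. Sections 3.4–3.5 treat growing $r$. All proofs are in the Supplementary Material that follows the main text.

## 2. Categories of response variables

For a matrix $M$, we write $M_{I,J}$ for a submatrix, $M_{I\cdot}$ for a set of rows, $M_{\cdot J}$ for a set of columns, and $M_I=M_{I,I}$. The complement of $I$ is $-I$. The norm $\|\cdot\|$ is Euclidean (Frobenius for matrices), and $\|\cdot\|_{\rm op}$ is the operator norm. A minimum over an empty set is $\infty$.

**Definition 1.** The dynamic responses are $\mathcal D=\{j:\bar\beta_{j\cdot}\ne0\}$. The ancillary responses are $\mathcal A=\{j\notin\mathcal D:\Omega_{\mathcal D,j}\neq0\}$. The remaining responses form the static set $\mathcal S$.

This is the structure (2.5) of KS, under which their theorems are stated. Put $r_{\mathcal D}=|\mathcal D|$, $r_{\mathcal A}=|\mathcal A|$, and
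$$\bar B=-\Omega_{\mathcal D}^{-1}\Omega_{\mathcal D,-\mathcal D}.$$
The nonzero columns of $\bar B$ are exactly those indexed by $\mathcal A$.

Let $\mathbb Y$, $\mathbb X$, and $\mathbf E$ be the column-centered matrices of responses, predictors, and errors, so that $\mathbb Y=\mathbb X\bar\beta^T+\mathbf E$. Define
$$S_{\mathbf X}=\mathbb X^T\mathbb X/n,\qquad S_\varepsilon=\mathbf E^T\mathbf E/n,\qquad G=\mathbf E^T\mathbb X/n .$$
The ordinary least squares (OLS) estimator and its residual covariance matrix are
$$\tilde\beta=\bar\beta+GS_{\mathbf X}^{-1},\qquad S=S_\varepsilon-GS_{\mathbf X}^{-1}G^T.\tag{2.1}$$

## 3. Response Variable Selection

### 3.1. The objective functions

For a positive-definite $W$, let $\|M\|_W^2=\operatorname{tr}(MWM^T)/n$. Up to additive constants, the procedure of KS has the following form in both regimes.

**Step 1.** Let $\hat\beta$ minimize
$$\|\mathbb Y-\mathbb X\beta^T\|_{W_1}^2+\sum_{j=1}^r a_j\|\beta_{j\cdot}\|.\tag{3.1}$$
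Set $\hat{\mathcal D}=\{j:\hat\beta_{j\cdot}\neq0\}$ and $R=\mathbb Y-\mathbb X\hat\beta^T$.

**Step 2.** Let $\hat B$ minimize
$$\|R_{\cdot\hat{\mathcal D}}-R_{\cdot,-\hat{\mathcal D}}B^T\|_{W_2}^2+\sum_{j\notin\hat{\mathcal D}}b_j\|B_{\cdot j}\|.\tag{3.2}$$
Its nonzero columns give $\hat{\mathcal A}$, and the remaining responses outside $\hat{\mathcal D}$ form $\hat{\mathcal S}$. If $\hat{\mathcal D}$ or its complement is empty, this step is void and $\hat{\mathcal A}=\emptyset$.

The adaptive penalties are
$$a_j=\lambda_1\|\tilde\beta_{j\cdot}\|^{-\gamma_1},\qquad b_j=\lambda_2\|\tilde B_{\cdot j}\|^{-\gamma_2},\tag{3.3}$$
where $\gamma_1,\gamma_2>0$ and $\tilde B$ is an initial estimator. An infinite penalty forces its group to be zero, with $\infty\cdot0=0$. The final estimator of the dynamic coefficients is
$$\hat\beta^{\rm fin}=\tilde\beta_{\hat{\mathcal D}\cdot}-S_{\hat{\mathcal D},\hat{\mathcal A}}\,S_{\hat{\mathcal A}}^{-1}\,\tilde\beta_{\hat{\mathcal A}\cdot}.$$
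The oracle estimator $\hat\beta^{\rm or}$ is the same expression with the true sets.

### 3.2. A deterministic selection result

Let $\theta=(\theta_j)$ be a vector divided into finitely many groups. Let $Z$ be a linear map into a finite-dimensional inner product space, with adjoint $Z^*$. Suppose $y=Z\bar\theta+e$, put $T=\{j:\bar\theta_j\ne0\}$, and define
$$F(\theta)=\|y-Z\theta\|^2+\sum_jc_j\|\theta_j\|,\qquad c_j\in[0,\infty].$$

**Proposition 1.** *Let $K\ge1$. Assume that $\|Z\theta\|\le K\|\theta\|$ when $\theta$ is supported on a single group, and that $\|Z\theta\|\ge\|\theta\|/K$ when $\theta$ is supported on $T$. Put*
$$g=2Z^*e,\qquad t=\max_j\|g_j\|+\|g_T\|+\|c_T\|.$$
*If*
$$\min_{j\notin T}c_j>K^2t\qquad\text{and}\qquad\min_{j\in T}\|\bar\theta_j\|>K^2t,\tag{3.4}$$
*then $F$ has a minimizer, and every minimizer $\theta$ has support $T$ and satisfies $\|\theta-\bar\theta\|\le K^2t$.*

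Because Proposition 1 is deterministic, the design, the inner product, and the penalties may depend on the data in any way. In particular, Step 2 may reuse the output of Step 1.

### 3.3. Theoretical properties for fixed $r$

Here $W_1=S^{-1}$. The matrices $\tilde B$ and $W_2^{-1}$ are the coefficient matrix and the residual covariance matrix in the OLS regression of $R_{\cdot\hat{\mathcal D}}$ on $R_{\cdot,-\hat{\mathcal D}}$.

**Theorem 1.** *Let the observations be i.i.d. from a fixed model (1.1) whose errors have finite fourth moments. Use the penalties (3.3), with $n^{1/2}\lambda_i\to0$ and $n^{(1+\gamma_i)/2}\lambda_i\to\infty$ for $i=1,2$. Then:*

1. *$P(\hat{\mathcal D}=\mathcal D,\ \hat{\mathcal A}=\mathcal A,\ \hat{\mathcal S}=\mathcal S)\to1$.*
2. *$\|\hat\beta^{\rm fin}-\bar\beta_{\mathcal D\cdot}\|=O_P(n^{-1/2})$.*
3. *$\|\hat\beta^{\rm fin}-\hat\beta^{\rm or}\|=o_P(n^{-1/2})$.*

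By part 1, the convention used to compare matrices of different sizes does not affect parts 2 and 3.

### 3.4. The procedure in a high-dimensional setting

Now let $r=r_n\to\infty$, with $p$ fixed. KS take $W_1=\hat\Omega$, $W_2=\hat\Omega_{\hat{\mathcal D}}$, and $\tilde B=-\hat\Omega_{\hat{\mathcal D}}^{-1}\hat\Omega_{\hat{\mathcal D},-\hat{\mathcal D}}$. Here $\hat\Omega$ is the CONCORD estimator of Khare, Oh and Rajaratnam (2015), which minimizes
$$Q(\Theta)=-\sum_j\log\theta_{jj}+\tfrac12\operatorname{tr}(\Theta S\Theta)+\rho\sum_{i\ne j}|\theta_{ij}|\tag{3.5}$$
over positive-definite matrices. This is (3.6) of KS divided by $n$, with $\rho=\lambda/n$.

We condition on the predictors and put $u=\sqrt{(\log r)/n}$. A statement holds *with high probability* (w.h.p.) if, for every $\eta>0$, it has probability at least $1-r^{-\eta}$ for all large $n$. The constants in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on $\eta$, but not on $n$ or on an index. Since $r\to\infty$, finitely many such statements also hold jointly w.h.p.

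**Assumption 1.** We have $u\to0$. For a constant $k\geq1$, the eigenvalues of $\Sigma$ and $S_{\mathbf X}$ lie in $[1/k,k]$ for large $n$, and the errors are i.i.d. with $\mathrm E\exp(v^T\varepsilon)\le\exp(k\|v\|^2/2)$ for all $v$.

For i.i.d. predictors, the condition on $S_{\mathbf X}$ holds almost surely for a suitable $k$.

Let $V=\{j:\omega_{ij}\ne0\text{ for some }i\ne j\}$. Let $m=|V|$, and let $q$ be the number of nonzero off-diagonal entries of $\Omega$. If $V$ is empty, set $m=q=1$. Thus $m\le q$.

**Assumption 2.** We have $\sqrt m\,u=o(\rho)$, and one of the following holds.

(a) $\hat\Omega$ minimizes (3.5), and $m\rho\to0$.

(b) $\hat\Omega$ minimizes (3.5), all $\omega_{jj}=1$, and $\sqrt q\,\rho\to0$.

(c) $\hat\Omega$ minimizes (3.5) with its diagonal held at estimates $d_j$ satisfying $\max_j|d_j-\omega_{jj}|\lesssim u$ w.h.p., and $\sqrt q\,\rho\to0$.

We distinguish these cases because $\Omega$ minimizes the population CONCORD loss only when its diagonal entries equal one (Lee et al. (2024)). Case (a) covers the estimator as KS define it, whether or not it is consistent. Case (c) is the version analyzed by Khare, Oh and Rajaratnam (2015). Their rate conditions, with $\log r$ in place of $\log n$, imply those required here.

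Call a matrix *$V$-blocked* if its off-diagonal entries vanish outside $V\times V$.

**Proposition 2.** *Under Assumptions 1 and 2, w.h.p. $\hat\Omega$ exists, is unique and $V$-blocked, and has all eigenvalues $\asymp1$. In cases (b) and (c), also $\|\hat\Omega-\Omega\|_{\rm op}\lesssim\sqrt q\,\rho$ w.h.p.*

### 3.5. Selection consistency in a high-dimensional setting

Let $s_1=\min_{j\in\mathcal D}\|\bar\beta_{j\cdot}\|$ and $s_2=\min_{j\in\mathcal A}\|\bar B_{\cdot j}\|$. The last assumption concerns these signal sizes and the group-specific penalties, which need not have the form (3.3).

**Assumption 3.** There are nonrandom sequences $a^+,a^-,b^+,b^-$ such that, w.h.p., $\|a_{\mathcal D}\|\lesssim a^+$ and $\min_{j\notin\mathcal D}a_j\gtrsim a^-$, and, if $\hat{\mathcal D}=\mathcal D$, also $\|b_{\mathcal A}\|\lesssim b^+$ and $\min_{j\in\mathcal S}b_j\gtrsim b^-$. They satisfy
$$t_1:=\sqrt{m+r_{\mathcal D}}\;u+a^+=o(\min\{1,s_1,a^-\}),$$
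$$t_2:=\sqrt{r_{\mathcal D}(1+r_{\mathcal A})}\;u+b^+=o(\min\{1,s_2,b^-\}).$$

**Theorem 2.** *Under Assumptions 1–3, for every $\eta>0$ and all large $n$, with probability at least $1-r^{-\eta}$,*
$$\hat{\mathcal D}=\mathcal D,\qquad\hat{\mathcal A}=\mathcal A,\qquad\hat{\mathcal S}=\mathcal S.$$

This gives both probability bounds in Theorem 3 of KS, namely $1-6r^{-\eta}$ and $1-22r^{-\eta}$. The next result turns Assumption 3 into conditions on $\lambda_1$ and $\lambda_2$.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and use the penalties (3.3). If $u=o(s_1)$, the bounds on $a_j$ in Assumption 3 hold with*
$$a^+=\lambda_1\sqrt{r_{\mathcal D}}\,s_1^{-\gamma_1},\qquad a^-=\lambda_1u^{-\gamma_1}.$$
*In cases (b) and (c), if $\sqrt q\,\rho=o(s_2)$, the bounds on $b_j$ hold with*
$$b^+=\lambda_2\sqrt{r_{\mathcal A}}\,s_2^{-\gamma_2},\qquad b^-=\lambda_2(\sqrt q\,\rho)^{-\gamma_2}.$$

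For example, in cases (b) and (c), let $q$ and $r_{\mathcal D}$ be bounded and $s_1,s_2\gtrsim1$. Then $\rho=\sqrt u$ and $\lambda_1=\lambda_2=u$ meet all the rate conditions whenever $\log r=o(n)$. In case (a), $\tilde B$ need not be consistent, so the bounds on $b_j$ remain a hypothesis on the penalties.

## Supplementary Material

### S1. Proof of Proposition 1

The function $F$ is lower semicontinuous, and $F(0)<\infty$. It is coercive, because $c_j>0$ off $T$ and $Z$ is injective on vectors supported on $T$. Hence a minimizer exists.

Let $\theta$ be any minimizer, and split it as $\theta_T+\theta_{-T}$. Let $\mathcal L$ be the image under $Z$ of the vectors supported on $T$. Write the orthogonal projection of $Z\theta_{-T}$ onto $\mathcal L$ as $Zh$, with $h$ supported on $T$. Then
$$\|h\|\le K\|Zh\|\le K\|Z\theta_{-T}\|\le K^2\sum_{j\notin T}\|\theta_j\|.$$

Compare $\theta$ with $\theta'=\theta_T+h$. The vector $w=Z(\theta-\theta')=Z(\theta_{-T}-h)$ is orthogonal to $\mathcal L$, and $y-Z\theta'\in e+\mathcal L$. Therefore
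$$\|y-Z\theta\|^2-\|y-Z\theta'\|^2=\|w\|^2-2\langle e,w\rangle\ge-\langle g,\theta_{-T}-h\rangle .$$
Adding the penalties gives
$$0\ge F(\theta)-F(\theta')\ge\sum_{j\notin T}(c_j-\|g_j\|)\|\theta_j\|-(\|g_T\|+\|c_T\|)\|h\|\ge\sum_{j\notin T}(c_j-K^2t)\|\theta_j\|.$$
By (3.4), $\theta_{-T}=0$. Thus $\theta-\bar\theta$ is supported on $T$, and
$$0\ge F(\theta)-F(\bar\theta)\ge K^{-2}\|\theta-\bar\theta\|^2-t\|\theta-\bar\theta\|.$$
So $\|\theta-\bar\theta\|\le K^2t$, and by (3.4) no group in $T$ vanishes. $\square$

### S2. The two steps as instances of Proposition 1

**Step 1.** The groups are the rows of $\beta$. Take $Z\beta=\mathbb X\beta^T$ with the norm $\|\cdot\|_{W_1}$, so that $T=\mathcal D$, $e=\mathbf E$, and
$$g=2W_1G.\tag{S.1}$$
Since $\|Z\beta\|_{W_1}^2=\operatorname{tr}(W_1\beta S_{\mathbf X}\beta^T)$, both conditions on $Z$ hold if the eigenvalues of $W_1$ and $S_{\mathbf X}$ lie in $[1/K,K]$.

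**Step 2.** Suppose $\hat{\mathcal D}=\mathcal D$. If the step is void, then $\hat{\mathcal A}=\mathcal A=\emptyset$ and there is nothing to prove. Otherwise put $\Delta=(\hat\beta-\bar\beta)_{\mathcal D\cdot}$, so that
$$R_{\cdot\mathcal D}=\mathbf E_{\cdot\mathcal D}-\mathbb X\Delta^T,\qquad R_{\cdot,-\mathcal D}=\mathbf E_{\cdot,-\mathcal D}.$$
The groups are the columns of $B$. Take $ZB=\mathbf E_{\cdot,-\mathcal D}B^T$ with the norm $\|\cdot\|_{W_2}$. Then $T=\mathcal A$ and
$$e=R_{\cdot\mathcal D}-Z\bar B=\mathbf E\,\Omega_{\cdot\mathcal D}\Omega_{\mathcal D}^{-1}-\mathbb X\Delta^T.$$
Because $(\Omega\Sigma)_{\mathcal D,-\mathcal D}=0$,
$$g=2W_2H,\qquad H:=\frac{e^T\mathbf E_{\cdot,-\mathcal D}}n=\Omega_{\mathcal D}^{-1}\{\Omega(S_\varepsilon-\Sigma)\}_{\mathcal D,-\mathcal D}-\Delta\,(G_{-\mathcal D,\cdot})^T.\tag{S.2}$$
Since $\|ZB\|_{W_2}^2=\operatorname{tr}\{W_2B(S_\varepsilon)_{-\mathcal D}B^T\}$, both conditions on $Z$ hold if the eigenvalues of $W_2$ and $(S_\varepsilon)_{\mathcal A}$ lie in $[1/K,K]$ and the diagonal entries of $S_\varepsilon$ are at most $K$.

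### S3. Proof of Theorem 1

The moment assumptions give $S_{\mathbf X}\to_P\Sigma_{\mathbf X}$, $G=O_P(n^{-1/2})$, and $S_\varepsilon-\Sigma=O_P(n^{-1/2})$. By (2.1), $W_1\to_P\Omega$ and $\tilde\beta-\bar\beta=O_P(n^{-1/2})$. Hence $\sqrt n\,a_j\to_P0$ for $j\in\mathcal D$, whereas
$$\sqrt n\,a_j=n^{(1+\gamma_1)/2}\lambda_1\,\|\sqrt n\,\tilde\beta_{j\cdot}\|^{-\gamma_1}\to_P\infty\qquad(j\notin\mathcal D).$$
By (S.1), $t=O_P(n^{-1/2})$. For a fixed large $K$, the hypotheses of Proposition 1 therefore hold with probability tending to one. Thus $P(\hat{\mathcal D}=\mathcal D)\to1$ and $\Delta=O_P(n^{-1/2})$.

Work on the event $\hat{\mathcal D}=\mathcal D$. We have $R^TR/n\to_P\Sigma$, so $W_2=\{(R^TR/n)^{-1}\}_{\mathcal D}\to_P\Omega_{\mathcal D}$. By (S.2), both $H$ and $\tilde B-\bar B=H\{(S_\varepsilon)_{-\mathcal D}\}^{-1}$ are $O_P(n^{-1/2})$. As before, $\sqrt n\,b_j\to_P0$ on $\mathcal A$, $\sqrt n\,b_j\to_P\infty$ on $\mathcal S$, and $t=O_P(n^{-1/2})$. Proposition 1 now gives part 1.

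Consequently $P(\hat\beta^{\rm fin}=\hat\beta^{\rm or})\to1$, which gives part 3. Part 2 follows because $(\tilde\beta-\bar\beta)_{\mathcal D\cdot}$ and $\tilde\beta_{\mathcal A\cdot}$ are $O_P(n^{-1/2})$, and $S_{\mathcal D,\mathcal A}S_{\mathcal A}^{-1}=O_P(1)$. $\square$

### S4. A concentration bound

We use Bernstein's inequality in the following form (Vershynin (2018, Lemma 2.7.7 and Theorem 2.8.1)). Let $(\xi_i,\zeta_i)$ be i.i.d. pairs whose coordinates have moment generating functions at most $\exp(ks^2/2)$, $s\in\mathbb R$. Then, for some $c=c(k)>0$ and all $0<x\le1$,
$$P\Big(\Big|n^{-1}\sum_i\xi_i\zeta_i-\mathrm E\,\xi_1\zeta_1\Big|>x\Big)\le2e^{-cnx^2}.$$

Under Assumption 1, apply this to $\xi_i=v^T\varepsilon_i$ and $\zeta_i=w^T\varepsilon_i$, where $v$ and $w$ range over the coordinate vectors and the columns of $\Omega/k$. Chernoff's bound gives tails of the same form for the sample means of the $v^T\varepsilon_i$ and for the entries of $G$. Take $x=Cu$ with $C=C(\eta)$ large, and sum over these $O(r^2)$ events. With (2.1), we obtain that, w.h.p.,
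$$\text{all entries of }G,\quad S_\varepsilon-\Sigma,\quad\Omega(S_\varepsilon-\Sigma),\quad S-\Sigma\quad\text{are }\lesssim u\text{ in absolute value.}\tag{S.3}$$
The remaining arguments are deterministic. They take place on this event and the events in the assumptions, for large $n$.

### S5. Proof of Proposition 2

Both $\Omega$ and $\Sigma$ are $V$-blocked, as is any product of $V$-blocked matrices. A $V$-blocked matrix of bounded operator norm has absolute column sums $\lesssim\sqrt m$.

Let $S^\circ$ be the $V$-blocked part of $S$. Assumption 2 implies $mu\to0$, so by (S.3) the eigenvalues of $S^\circ$ lie in $[1/K,K]$, with $K=2k$. On symmetric $V$-blocked matrices, replacing $S$ by $S^\circ$ leaves $Q$ unchanged. Thus $Q$ is strongly convex there. It has a unique minimizer $\Theta$ among such matrices with positive diagonal, or with the prescribed diagonal in case (c). We bound the eigenvalues of $\Theta$ and then show that $\Theta=\hat\Omega$.

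*Case (a).* Stationarity reads
$$\tfrac12(S^\circ\Theta+\Theta S^\circ)=\operatorname{diag}(1/\theta_{jj})-\rho\Gamma,\tag{S.4}$$
where $\Gamma$ has zero diagonal, entries in $[-1,1]$, and support in $V\times V$. If $v$ is a unit eigenvector of $\Theta$ with eigenvalue $\mu$, it follows that
$$\Big|\mu\,v^TS^\circ v-\sum_jv_j^2/\theta_{jj}\Big|\le m\rho\to0.\tag{S.5}$$
Put $x=\max_j1/\theta_{jj}$ and $L=Kx+1$. By (S.5), every eigenvalue lies in $[-1,L]$, and so satisfies $\mu^2\le L(\mu+2)$. At an index $j$ attaining $x$, the diagonal of (S.4) gives
$$x^2=\{(S^\circ\Theta)_{jj}\}^2\le K^2(\Theta^2)_{jj}\le K^2(Kx+1)(x^{-1}+2).$$
Hence $x\lesssim1$ and $L\lesssim1$. Since every $\theta_{jj}\le L$, (S.5) now gives $\mu\ge(1/L-m\rho)/K\gtrsim1$.

*Cases (b) and (c).* Some diagonal entries of $\Theta$ are explicit: $\theta_{jj}=S_{jj}^{-1/2}$ for $j\notin V$ in case (b), and $\theta_{jj}=d_j$ for all $j$ in case (c). Each differs from $\omega_{jj}$ by $\lesssim u$. Substitute these entries into $\Omega$ to obtain $\Omega'$, and put $U=\Theta-\Omega'$.

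Wherever $U$ can be nonzero, the gradient at $\Omega'$ of the smooth part of $Q$ agrees with the symmetric part of
$$S^\circ\Omega'-I=(S^\circ-\Sigma)\Omega'+\Sigma(\Omega'-\Omega).$$
These entries are $\lesssim\sqrt m\,u$ in absolute value, and hence at most $\rho$. Where $\omega_{ij}=0$, the penalty therefore absorbs the linear term. At most $q+m\le2q$ positions remain, so
$$0\ge Q(\Theta)-Q(\Omega')\ge\frac{\|U\|^2}{2K}-2\rho\sqrt{2q}\,\|U\|.$$
Thus $\|\Theta-\Omega\|_{\rm op}\lesssim\sqrt q\,\rho\to0$, and the eigenvalues of $\Theta$ are $\asymp1$.

*Removing the restriction.* Let $\Theta'$ be any competitor in the definition of $\hat\Omega$, and let $N$ be $\Theta'$ minus its $V$-blocked part. Convexity and the first-order optimality of $\Theta$ in the restricted problem give
$$Q(\Theta')-Q(\Theta)\ge\operatorname{tr}(NS\Theta)+\rho\sum_{i,j}|N_{ij}|.$$
Now $\operatorname{tr}(N\Sigma\Theta)=0$, and the entries of $(S-\Sigma)\Theta$ are $\lesssim\sqrt m\,u=o(\rho)$ in absolute value. So the right side is positive unless $N=0$. Since $\Theta$ is positive definite and is the unique restricted minimizer, it is the unique minimizer $\hat\Omega$. $\square$

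### S6. Proof of Theorem 2

Since $\mathcal A\subseteq V$, (S.3) gives $\|(S_\varepsilon-\Sigma)_{\mathcal A}\|_{\rm op}\lesssim mu\to0$. It also bounds the diagonal of $S_\varepsilon$. With Proposition 2, the conditions on $Z$ in Section S2 hold in both steps for some $K\lesssim1$.

Because $\hat\Omega$ is $V$-blocked with bounded operator norm, every index set $J$ satisfies
$$\|(\hat\Omega G)_{J\cdot}\|\lesssim\|G_{J\cup V,\cdot}\|\lesssim\sqrt{|J|+m}\;u.$$
Taking $J=\{j\}$ and $J=\mathcal D$ in (S.1) shows that $t\lesssim t_1$ in Step 1. Assumption 3 gives (3.4). Hence $\hat{\mathcal D}=\mathcal D$ and $\|\Delta\|\lesssim t_1\le1$.

By (S.2) and (S.3), each column of $H$ then has norm $\lesssim\sqrt{r_{\mathcal D}}\,u$. So $t\lesssim t_2$ in Step 2, and Assumption 3 again gives (3.4). Hence $\hat{\mathcal A}=\mathcal A$ and $\hat{\mathcal S}=\mathcal S$. $\square$

### S7. Proof of Proposition 3

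By (2.1) and (S.3), each row of $\tilde\beta-\bar\beta$ has norm $\lesssim u$. Thus $\|\tilde\beta_{j\cdot}\|\ge s_1/2$ on $\mathcal D$, and $\|\tilde\beta_{j\cdot}\|\lesssim u$ elsewhere. In cases (b) and (c), when $\hat{\mathcal D}=\mathcal D$,
$$\tilde B-\bar B=-\hat\Omega_{\mathcal D}^{-1}\{(\hat\Omega-\Omega)_{\mathcal D,-\mathcal D}+(\hat\Omega-\Omega)_{\mathcal D}\,\bar B\}.$$
This has operator norm $\lesssim\sqrt q\,\rho$, by Proposition 2 and $\|\bar B\|_{\rm op}\le k^2$. Thus $\|\tilde B_{\cdot j}\|\ge s_2/2$ on $\mathcal A$, and $\|\tilde B_{\cdot j}\|\lesssim\sqrt q\,\rho$ on $\mathcal S$. Substituting these bounds into (3.3) completes the proof. $\square$
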